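\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ER}{\operatorname{ER}}
\newcommand{\HA}{\operatorname{HA}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\mhca}{\textnormal{\textsc{mhca}}}
\newcommand{\rsva}{\textnormal{\textsc{rsva}}}
\newcommand{\rgca}{\textnormal{\textsc{rgca}}}
\newcommand{\saca}{\textnormal{\textsc{saca}}}
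\newcommand{\sweep}{\textnormal{\textsc{sweep}}}

\title{Optimal Misclassification Bounds for\\ Pairwise Clustering with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In pairwise clustering, a hidden partition of $n$ items is inferred from binary similarity labels. Pasteris, Vitale, Gentile and Herbster showed that a similarity graph at Hamming distance $\HA$ from a partition with cluster sizes $d_1\le\dots\le d_k$ can be turned, in cubic time, into a clustering that misclassifies at most $\min_j(12\HA/d_j+\sum_{i<j}d_i)$ items. We improve this theorem in two ways. First, a linear-time randomized algorithm replaces $12$ by $1$ in expectation, and no algorithm can lower either coefficient further. Deterministic algorithms reach $3/2$, and $3.06$ in polynomial time, but cannot reach $1$. Second, the similarity graph need not be observed in full. From $m$ random entries and a side-information graph with resistance-weighted cut-size $\Phi$, a polynomial-time algorithm attains the same bound, up to a constant factor, with $\HA+\frac{n^2}{m}\Phi$ in place of $\HA$. The earlier bound of this kind required $\HA=0$ and had an extra factor $\log^3n$. A new lower bound shows that the noise-free minimax rate is $\min\{n,\frac{n^2}{m}k,n\sqrt{k\Phi/m}\}$.
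\end{abstract}

\section{Introduction}\label{s:intro}

Information about a partition often comes as judgments on pairs: two items belong together, or they do not. Some judgments may be wrong, and most may be missing. Correlation clustering \cite{bbc04} seeks the partition that contradicts the fewest judgments. When a true partition exists, it is also natural to ask how many \emph{items} are placed in the wrong cluster.

Pasteris, Vitale, Gentile and Herbster \cite{pvgh17} connected these two kinds of error. Let $\DD$ be a clustering of $n$ items with cluster sizes $d_1\le\dots\le d_k$, and let $\PP$ be a similarity graph that disagrees with $\DD$ on $\HA(\PP,\DD)$ ordered pairs. Their main theorem states that an algorithm called \rgca\ computes from $\PP$, in time $\scO(n^3)$, a clustering $\CC$ whose misclassification error satisfies
\begin{equation}\label{e:old}
\ER(\CC,\DD)\le\min_{j=1,\dots,k}\Big(\frac{12}{d_j}\HA(\PP,\DD)+\sum_{i<j}d_i\Big).
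\end{equation}
They applied this to a learner who sees $m$ random pairs, labeled without error, together with a \emph{side-information} graph $G$ whose edges tend to join similar items. Running \rgca\ on the output of a similarity predictor from \cite{ghp13} gives
\begin{equation}\label{e:oldlearn}
\E\ER(\CC,\DD)=\scO\Big(\min_{j=1,\dots,k}\Big(\frac{1}{d_j}\frac{n^2}{m}\Phi^R_G\log^3n+\sum_{i<j}d_i\Big)\Big),
\end{equation}
where $\Phi^R_G$ is the resistance-weighted cut-size of $\DD$ in $G$.

We first find the optimal form of (\ref{e:old}). One round of min-hashing achieves it in expectation with the constant $1$, and this is best possible. We then extend (\ref{e:old}) to a similarity graph of which only $m$ random entries are seen. The resulting bound allows adversarial label errors, and when there are none it gives (\ref{e:oldlearn}) with no logarithmic factor. Together with a new lower bound, it determines the noise-free minimax rate up to a constant factor. The upper and lower bounds of \cite{pvgh17} can differ by a power of $n$.

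Section~\ref{s:prel} fixes the notation and the learning model. Section~\ref{s:algs} describes the algorithms and states the results, and Section~\ref{s:conc} lists what remains open. The proofs are in the appendix.

\subsection*{Related work}
The closest work is \cite{pvgh17}, whose theorem numbers we use; see also the later paper \cite{pvgh18} by the same authors. Meil\u{a} \cite{me12} compares pair-counting and misclassification distances between two clusterings. Ailon and Liberty \cite{al09} evaluate correlation clustering against an unknown ground truth, but count errors on pairs. Misclassification in semi-random models is studied in \cite{mmv15,cprt21}. The recovery of clusters that induce expanders is studied in \cite{gklms21}, and with noisy vertex labels as side information in \cite{fkklmw25}. We make no expansion assumption on $G$.

Our algorithms are built from known tools. Min-hashing and its relation to the Jaccard distance are due to Broder \cite{br97}, and it has been used to group vertices by their neighborhoods \cite{gkt05}. Our contribution there is to observe that it solves the problem behind (\ref{e:old}) optimally. The reduction of a graph to a line through a random spanning tree comes from \cite{hlp08,cgvz13}. Our partitioning step combines recursive spectral bisection \cite{kvv04} with flow-based cut improvement \cite{al08}. Its analysis uses the trimming idea of Saranurak and Wang \cite{sw19}, and the good connectivity of a cycle with a random matching, which goes back to Bollob\'as and Chung \cite{bc88}. Refining a rough clustering by local votes is standard for block models \cite{gmzz17}, and Simon \cite{si15} used a majority of three to reduce a logarithmic factor in PAC learning.

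\section{Preliminaries and Notation}\label{s:prel}

We mostly follow the notation of \cite{pvgh17}. A \emph{clustering} $\DD=\{D_1,\dots,D_k\}$ is a partition of $V=\{1,\dots,n\}$. We write $d_i=|D_i|$ and always assume $d_1\le\dots\le d_k$. A \emph{similarity graph} is a symmetric set $\PP\subseteq V^2$ that contains all pairs $(v,v)$. The neighborhood of $v$ is $\Gamma(v)=\{w:(v,w)\in\PP\}$. A clustering $\DD$ defines the similarity graph $\PP_\DD=\bigcup_iD_i\times D_i$. The \emph{Hamming error} $\HA(\PP,\DD)=|\PP\sd\PP_\DD|$ splits over the clusters as
\[
\HA(\PP,\DD)=\sum_{i=1}^kh_i,\qquad h_i=\sum_{v\in D_i}|\Gamma(v)\sd D_i|.
\]

The \emph{misclassification error} is $\ER(\CC,\DD)=\min_f\sum_{D\in\DD}|D\setminus f(D)|$. Here the clustering with fewer clusters is padded with empty sets, and $f$ ranges over the bijections from $\DD$ to $\CC$. This is a metric on clusterings. We will use the following consequence of the definition. If $\CC$ groups the items by a label, and some clusters of $\DD$ are given distinct labels, then $\ER(\CC,\DD)$ is at most the number of items that do not carry a label given to their own cluster. The \emph{Jaccard distance} between nonempty sets is $\dist(A,B)=|A\sd B|/|A\cup B|$.

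A \emph{side-information graph} is a connected undirected graph $G=(V,E)$. By Kirchhoff's theorem, the effective resistance of an edge equals the probability that it belongs to a uniformly random spanning tree \cite{lp16}. Let $\Phi_i$ be the sum of the effective resistances of the edges with exactly one end in $D_i$. The \emph{resistance-weighted cut-size} of $\DD$ is $\Phi^R_G=\frac12\sum_i\Phi_i$. If $G$ is a tree, this is the number of edges between different clusters.

In a multigraph, $\cut(A,B)$ denotes the number of edges between disjoint vertex sets $A$ and $B$. We need Cheeger's inequality in the following form (see \cite{hlw06}). Consider a loopless multigraph of maximum degree at most $3$ on a set $U$ with $|U|\ge2$. For $0<|R|\le|U|/2$, call $\cut(R,U\setminus R)/|R|$ the \emph{ratio} of $R$, and let $\iota$ be the least ratio. The second Laplacian eigenvalue is at most $2\iota$, and any vector orthogonal to the constants with Rayleigh quotient $\lambda$ has a threshold cut of ratio at most $\sqrt{6\lambda}$. An approximate eigenvector therefore yields, in polynomial time, a set of ratio at most $4\sqrt\iota$. We call this set $\sweep(U)$. If the multigraph is disconnected, we take a smallest component.

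\subsection{Learning setting}\label{ss:setting}
A clustering $\DD$, a similarity graph $\PP$ and a side-information graph $G$ are fixed arbitrarily. The learner receives $G$ and a training set $S$ of $m\ge1$ pairs drawn independently and uniformly from $V^2$. A pair is labeled \emph{positive} if it lies in $\PP$, and \emph{negative} otherwise. The learner outputs a clustering $\CC$ and is charged $\ER(\CC,\DD)$. The setting of \cite{pvgh17} is the \emph{noise-free} case $\PP=\PP_\DD$. Throughout,
\[
\rho=n^2/m.
\]

\section{Algorithms and Analysis}\label{s:algs}

We begin with a fully observed similarity graph. The Min-Hash Clustering Algorithm (\mhca, Algorithm~\ref{a:mh}) lets each item point to its first neighbor in a random order, and groups the items that point to the same place. It runs in time $\scO(|\PP|)$.

\begin{algorithm}[ht]
\caption{The Min-Hash Clustering Algorithm}\label{a:mh}
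{\bf Input:} Similarity graph $\PP$.
\begin{enumerate}
\item Draw a uniformly random ordering of $V$.
\item For each $v\in V$, let $p(v)$ be the first element of $\Gamma(v)$.
\end{enumerate}
{\bf Output:} The partition of $V$ by the value of $p$.
\end{algorithm}

\begin{theorem}\label{t:mh}
For every similarity graph $\PP$ and every clustering $\DD$, the output $\CC$ of \mhca\ satisfies
\[
\E\ER(\CC,\DD)\le\sum_{i=1}^k\sum_{v\in D_i}\dist(\Gamma(v),D_i)
\le\sum_{i=1}^k\min\Big\{d_i,\frac{h_i}{d_i}\Big\}
\le\min_{j=1,\dots,k}\Big(\frac{\HA(\PP,\DD)}{d_j}+\sum_{i<j}d_i\Big).
\]
\end{theorem}

Theorem~\ref{t:mh} holds in expectation, whereas (\ref{e:old}) is deterministic. The constant can also be lowered without randomness. For $c,c'\ge0$, say that an algorithm has a \emph{$(c,c')$-guarantee} if, for all $n$, $\PP$, $\DD$ and $j$, its output $\CC$ on input $\PP$ satisfies
\[
\E\ER(\CC,\DD)\le\frac{c}{d_j}\HA(\PP,\DD)+c'\sum_{i<j}d_i.
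\]
Thus (\ref{e:old}) is a $(12,1)$-guarantee, and \mhca\ has a $(1,1)$-guarantee.

\begin{theorem}\label{t:det}
\begin{enumerate}
\item[(i)] Returning a clustering $\CC$ that minimizes $|\PP\setminus\PP_\CC|+\frac12|\PP_\CC\setminus\PP|$ gives a $(3/2,1)$-guarantee.
\item[(ii)] There is a deterministic polynomial-time algorithm with a $(3.06,1)$-guarantee.
\end{enumerate}
\end{theorem}

We do not claim that the minimizer in (i) can be found efficiently. The next result shows that both coefficients in Theorem~\ref{t:mh} are optimal, and that randomness is needed to attain them. As in \cite{pvgh17}, an algorithm is \emph{consistent} if it returns $\DD$ on input $\PP_\DD$, for every $\DD$.

\begin{theorem}\label{t:opt}
\begin{enumerate}
\item[(i)] For every $\DD$ and every $I\subseteq\{1,\dots,k\}$, there is a similarity graph on which the output of every consistent algorithm satisfies
\[
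\ER(\CC,\DD)=\sum_{i=1}^k\min\Big\{d_i,\frac{h_i}{d_i}\Big\}=\sum_{i\in I}(d_i-1).
\]
\item[(ii)] If an algorithm has a $(c,c')$-guarantee, then $c\ge1$ and $c'\ge1$. If the algorithm is deterministic, then $c\ge9/8$.
\end{enumerate}
\end{theorem}

\subsection{Learning to Cluster}\label{ss:learn}

We now turn to the setting of Section~\ref{ss:setting}. Bound (\ref{e:oldlearn}) is derived from an online mistake bound. A better mistake bound cannot remove all the logarithms, since a binary-search adversary forces $\Omega(\log n)$ mistakes on a path with one cut edge. We therefore work directly with the sample.

The Ring, Split and Vote Algorithm (\rsva, Algorithm~\ref{a:rsv}) arranges the items on a circle so that each cluster occupies few arcs. The positive pairs in the first half of the sample become chords of the circle. For a cluster with enough chords, its arcs and chords form an expander up to a few edges, and most of this expander is a set that we call a \emph{core}. The splitting step separates different cores and never divides one, so errors do not accumulate over the recursion. Finally, a vote among three fresh pairs squares the error rate of the resulting labeling.

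\begin{algorithm}[t]
\caption{The Ring, Split and Vote Algorithm}\label{a:rsv}
{\bf Input:} Side-information graph $G$; training set $S$. Set $\theta=1/400$.
\begin{enumerate}
\item Draw a uniformly random spanning tree $T$ of $G$, and list $V$ in depth-first preorder. Give the $t$-th item the arc $[t-1,t)$ of the circle $\TT=\mathbb{R}/n\mathbb{Z}$.
\item Replace each pair $(v,w)$ in $S$ by $(x,y)$, where $x$ and $y$ are independent uniform points in the arcs of $v$ and $w$. Keep the label. Let $S_1$ and $S_2$ be the first and the last $\lfloor m/2\rfloor$ pairs.
\item \texttt{//Ring}\\
Let $Z$ be the set of coordinates of the positive pairs in $S_1$. Form a $3$-regular multigraph $H$ on $Z$ by joining each point to the next one clockwise (a \emph{ring edge}), and joining the two coordinates of each positive pair (a \emph{chord}).
\item \texttt{//Split}\\
Start from the partition $\{Z\}$. While there is a part $U$ with $|U|\ge2$ for which $R=\sweep(U)$, computed in $H[U]$, has $\cut(R,U\setminus R)<\theta|R|$:
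\begin{itemize}
\item find $B\subseteq U$ minimizing $\cut(B,U\setminus B)+\theta|B\sd R|$;
\item replace $U$ by $B$ and $U\setminus B$.
\end{itemize}
For $x\in\TT$, let $f(x)$ be the part containing the first point of $Z$ clockwise from $x$.
\item \texttt{//Vote}\\
For $x\in\TT$, let $(x_1,y_1),(x_2,y_2),(x_3,y_3)$ be the three positive pairs in $S_2$ whose first coordinates are met first going clockwise from $x$. Let $g(x)$ be the majority value among $f(y_1),f(y_2),f(y_3)$. Wherever $f$ or $g$ is undefined, give it a dummy value.
\item Label each item by the value of $g$ at a uniformly random point of its arc.
\end{enumerate}
{\bf Output:} The partition of $V$ by label.
\end{algorithm}

The minimization in Step 4 is a minimum cut problem: join a source to $R$ and a sink to $U\setminus R$ by edges of capacity $\theta$. There are fewer than $m$ splits, each on a graph with at most $m$ vertices. Only the order of the random points matters, so they can be generated by random permutations. The tree can be drawn in expected polynomial time by Wilson's algorithm \cite{lp16}. Hence \rsva\ runs in expected polynomial time. It does not need to know $k$, the cluster sizes, the cut-size or the amount of noise.

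\begin{theorem}\label{t:learn}
There is an absolute constant $K$ such that, for every $G$, $\PP$ and $m$, and every clustering $\DD$ with $k\ge2$ clusters, the output $\CC$ of \rsva\ satisfies
\begin{align}
\E\ER(\CC,\DD)&\le\sum_{i=1}^k\min\Big\{d_i,\;K\,\frac{h_i+\rho\min\{\Phi_i,d_i\}}{d_i}\Big\}\label{e:local}\\
&\le\min_{j=1,\dots,k}\Big(\frac{K}{d_j}\Big(\HA(\PP,\DD)+\frac{2n^2}{m}\Phi^R_G\Big)+\sum_{i<j}d_i\Big).\label{e:global}
\end{align}
\end{theorem}

In the noise-free case, (\ref{e:global}) is (\ref{e:oldlearn}) without the factor $\log^3n$. In the same case (\ref{e:local}) is at most $K\rho k$ for every $G$, which removes the logarithm from the bound $\scO(\rho k\log\rho)$ for the agglomerative algorithm \saca\ \cite[Theorem 3]{pvgh17}. One algorithm thus improves both of these incomparable bounds. With noise, (\ref{e:global}) recovers (\ref{e:old}) up to a constant factor as soon as $m\ge n^2\Phi^R_G/\HA(\PP,\DD)$.

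Our lower bound has the same shape as (\ref{e:global}), and holds for prescribed cluster sizes.

\begin{theorem}\label{t:lower}
Let $G$ be the path on $n$ vertices. Let $2\le d_1\le\dots\le d_k$ be integers with sum $n$, and let $b\ge4k$, $\sigma\ge0$ and $m\ge1$. Put $d_j^+=d_{j+1}$ if $j<k$ and $d_{j+1}\le\rho/16$, and $d_j^+=\infty$ otherwise. For every randomized learner there are a clustering $\DD$ with these cluster sizes and a similarity graph $\PP$ such that $\Phi^R_G\le b$, $\HA(\PP,\DD)\le\sigma$, and
\[
\E\ER(\CC,\DD)\ge2^{-12}\min_{j=1,\dots,k}\Big(\frac{\sigma+\rho b}{d_j^+}+\sum_{i<j}d_i\Big).
\]
\end{theorem}

Suppose that $k\ge2$, that $d_k\le\rho/16$, and that the ratios $d_{j+1}/d_j$ are bounded by a constant. Then the terms with $j<k$ match those of (\ref{e:global}) up to a constant factor, and the term with $j=k$ is $\Omega(n)$. So Theorem~\ref{t:learn} is optimal for each such list of sizes, jointly in the noise, the cut-size and the sample size. Taking the worst case over the sizes gives the minimax rate.

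\begin{corollary}\label{c:minimax}
Let $3\le k\le\min\{n/2,b/4\}$ and $m\le n^2/32$. In the noise-free setting,
\[
\max_G\ \inf_{\text{\rm learner}}\ \max_{\DD}\ \E\ER(\CC,\DD)=\Theta\Big(\min\Big\{n,\ \frac{n^2}{m}k,\ n\sqrt{\frac{kb}{m}}\Big\}\Big),
\]
where $G$ ranges over the connected graphs on $V$, and $\DD$ over the clusterings with between $2$ and $k$ clusters and $\Phi^R_G\le b$. The rate is attained by \rsva.
\end{corollary}

The previous lower bound was $\Omega(\min\{\rho k,b\})$ \cite[Theorem 4]{pvgh17}. For constant $k$ and $b$ and for $m=n$, that bound is a constant, while the minimax rate is $\sqrt n$. The earlier bound is stated for every $G$, and no bound of that generality can exceed $b$: on the complete graph, the output $\{V\}$ has error $n-d_k\le\Phi^R_G$.

\section{Conclusions and Further Research}\label{s:conc}
We have determined the optimal constants in the reduction from Hamming error to misclassification error, and extended the reduction to sampled similarity graphs with side information. The extension loses only a constant factor and attains the minimax rate.

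Three questions remain. First, the best deterministic constant lies between $9/8$ and $3/2$, and we do not know its value. Second, our constant $K$ is large, and we have not tried to optimize it or the running time of \rsva. Third, for a prescribed list of sizes, Theorems~\ref{t:learn} and~\ref{t:lower} need not match when consecutive sizes are far apart or some cluster is larger than $\rho/16$.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{t:mh}}
\begin{proof}
Give $D_i$ the label $p_i$, its first element in the random ordering. These labels are distinct, so $\ER(\CC,\DD)\le\sum_i|\{v\in D_i:p(v)\ne p_i\}|$. We have $p(v)=p_i$ exactly when the first element of $\Gamma(v)\cup D_i$ lies in $\Gamma(v)\cap D_i$. Hence $\Pr(p(v)\ne p_i)=\dist(\Gamma(v),D_i)$, which gives the first inequality. The second follows from $\dist(\Gamma(v),D_i)\le\min\{1,|\Gamma(v)\sd D_i|/d_i\}$. For the third, bound the $i$-th term by $d_i$ if $i<j$, and by $h_i/d_j$ if $i\ge j$.
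\end{proof}

\subsection{Proof of Theorem \ref{t:det}}
We first compare two clusterings. Wrongly joined pairs can be charged half as much as wrongly separated ones.

\begin{lemma}\label{l:match}
Let $\CC$ and $\DD$ be clusterings, $A=\PP_\DD\setminus\PP_\CC$ and $B=\PP_\CC\setminus\PP_\DD$. For every $j$,
\[
\ER(\CC,\DD)\le\frac{|A|+|B|/2}{d_j}+\sum_{i<j}d_i.
\]
\end{lemma}
\begin{proof}
Call $D_i\cap C_t$ the cell in row $i$ and column $t$, and let $x_{it}$ be its size. Scan the nonempty cells in nonincreasing order of size, and accept a cell if no cell of its row or column has yet been accepted. Let $y_i$ be the size of the accepted cell in row $i$, or $0$ if there is none. Then $\ER(\CC,\DD)\le\sum_i(d_i-y_i)$.

Call a cell \emph{blocked} if $x_{it}>y_i$. Such a cell was rejected while its row was free, so its column contains an accepted cell of size at least $x_{it}$. There are at least $2x_{it}^2$ ordered pairs between these two cells. They all lie in $B$, and different blocked cells give disjoint sets of pairs. So if $\beta_i$ is the sum of $x_{it}^2$ over the blocked cells of row $i$, then $\sum_i\beta_i\le|B|/2$.

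Let $a_i=|A\cap(D_i\times D_i)|$. Then $a_i=d_i^2-\sum_tx_{it}^2\ge d_i^2-y_id_i-\beta_i$, that is, $d_i-y_i\le(a_i+\beta_i)/d_i$. Use this for $i\ge j$, and $d_i-y_i\le d_i$ for $i<j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:det}]
(i) With $A$ and $B$ as in Lemma~\ref{l:match}, the objective at $\CC$ minus the objective at $\DD$ is
\[
|A\cap\PP|-\tfrac12|A\setminus\PP|+\tfrac12|B\setminus\PP|-|B\cap\PP|\le0.
\]
Adding $\frac32|A\setminus\PP|+\frac32|B\cap\PP|$ to both sides gives $|A|+\frac12|B|\le\frac32(|A\setminus\PP|+|B\cap\PP|)$. The sets $A\setminus\PP$ and $B\cap\PP$ are disjoint subsets of $\PP\sd\PP_\DD$, so the right side is at most $\frac32\HA(\PP,\DD)$. Now apply the lemma.

(ii) By \cite[Theorem 1]{cmsy15}, a deterministic polynomial-time algorithm finds $\CC$ with $\HA(\PP,\CC)\le2.06\min_{\CC'}\HA(\PP,\CC')$. Then $|A|+|B|\le\HA(\PP,\CC)+\HA(\PP,\DD)\le3.06\HA(\PP,\DD)$, and the lemma applies again.
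\end{proof}

\subsection{Proof of Theorem \ref{t:opt}}
\begin{proof}
(i) Break each $D_i$ with $i\in I$ into singletons, and let $\PP$ be the similarity graph of the resulting clustering. A consistent algorithm returns this clustering, which has error $\sum_{i\in I}(d_i-1)$. Also $h_i=d_i(d_i-1)$ for $i\in I$, and $h_i=0$ otherwise.

(ii) The guarantee with $j=1$ implies that the algorithm is consistent with probability one. Apply (i) with $k=2$, $d_1\ge2$ and $I=\{1\}$. The choice $j=1$ gives $d_1-1\le c(d_1-1)$, so $c\ge1$. The choice $j=2$ gives $d_1-1\le cd_1^2/d_2+c'd_1$. Letting $d_2\to\infty$ and then $d_1\to\infty$ gives $c'\ge1$.

Now let the algorithm be deterministic, with $c<3/2$. Let $n=6$, and let $\PP$ consist of two triangles joined by one edge. The clustering into the two triangles has $\HA=2$. The output is within distance $2c/3<1$ of it, and hence equals it. The clustering $\{V\}$ has $\HA=16$ and is at distance $3$ from this output. Therefore $3\le16c/6$, that is, $c\ge9/8$.
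\end{proof}

\subsection{Proof of Theorem \ref{t:learn}}

We start with two deterministic lemmas about Step 4. For $A\subseteq Z$, write $\partial A=\cut(A,Z\setminus A)$, computed in $H$.

\begin{definition}
A nonempty set $Q\subseteq Z$ is a \emph{core} if $\partial Q<\theta^2|Q|/16$ and
\begin{equation}\label{e:core}
\cut(A,Q\setminus A)>\cut(A,Z\setminus Q)+\theta|A|\qquad\text{for all }A\subseteq Q\text{ with }0<|A|\le|Q|/2.
\end{equation}
\end{definition}

\begin{lemma}\label{l:split}
Every split in Step 4 produces two nonempty parts. When the step ends, each core lies within one part, and disjoint cores lie in different parts.
\end{lemma}
\begin{proof}
The objective is less than $\theta|R|$ at $B=R$. It equals $\theta|R|$ at $B=\emptyset$, and $\theta|U\setminus R|\ge\theta|R|$ at $B=U$. So both new parts are nonempty.

Suppose that a core $Q\subseteq U$ is divided by $B$. Let $A$ be the smaller of $Q\cap B$ and $Q\setminus B$, and move $A$ to the other side. The edges between $A$ and $Q\setminus A$ cease to be cut, so the objective changes by at most
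\[
-\cut(A,Q\setminus A)+\cut(A,U\setminus Q)+\theta|A|.
\]
This is negative by (\ref{e:core}), which contradicts the choice of $B$. Hence no core is ever divided.

Finally, suppose that a part $U$ contains two disjoint cores. The smaller one has at most $|U|/2$ points, and its ratio in $H[U]$ is less than $\theta^2/16$. Then $\sweep(U)$ has ratio less than $\theta$, so the step has not ended.
\end{proof}

\begin{lemma}\label{l:trim}
Let $W\subseteq Z$ and $0\le t<\theta^2|W|/72$. Suppose that $\partial W\le t$, and that $\cut(A,W\setminus A)\ge4\theta|A|-t$ for all $A\subseteq W$ with $|A|\le|W|/2$. Then $W$ contains a core $Q$ with $|W\setminus Q|\le2t/\theta$.
\end{lemma}
\begin{proof}
Start with $Q=W$. As long as some $A$ violates (\ref{e:core}), remove it from $Q$. Each removal satisfies
\[
\partial(Q\setminus A)=\partial Q-\cut(A,Z\setminus Q)+\cut(A,Q\setminus A)\le\partial Q+\theta|A|.
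\]
So $\partial Q\le t+\theta r$ at all times, where $r=|W\setminus Q|$.

We show by induction that $r\le2t/\theta$. If this holds before a removal, then $|Q|\ge2|W|/3$ at that time, because $2t/\theta\le|W|/3$. After the removal $|Q|\ge|W|/3$, and so $\min\{r,|Q|\}\ge r/2$. Therefore
\[
2\theta r-t\le\cut(Q,W\setminus Q)\le\partial Q\le t+\theta r,
\]
which gives $r\le2t/\theta$ again. When the process stops, (\ref{e:core}) holds and $\partial Q\le3t<\theta^2|W|/24\le\theta^2|Q|/16$.
\end{proof}

The next lemma is a standard expansion estimate. We prove it because we need the explicit constant and failure probability.

\begin{lemma}\label{l:exp}
Let $M\ge2$ be even, and add a uniformly random perfect matching to a cycle on $M$ vertices. With probability at least $1-1/M$, every set $A$ of at most $M/2$ vertices has at least $4\theta|A|$ outgoing edges.
\end{lemma}
\begin{proof}
Put $\gamma=4\theta=1/100$. Fix $1\le a\le M/2$, let $p=a/M\le1/2$, and consider sets of size $a$ with fewer than $\gamma a$ outgoing edges. At least two cycle edges leave such a set, so $a>200$. We use the bound $\sum_{i\le x}\binom Li\le(eL/x)^x$, valid for real $0<x\le L$. A set is determined up to complement by its outgoing cycle edges, so there are at most $2(e/(\gamma p))^{\gamma a}$ candidates.

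Fix a candidate $A$. In each of $\lceil a/2\rceil$ steps, reveal the partner of a vertex of $A$ that is still unmatched. After $i$ steps, the next partner lies in $A$ with conditional probability at most $(a-i-1)/(M-2i-1)\le p$. If fewer than $\gamma a$ matching edges leave $A$, then fewer than $\gamma a$ steps find a partner outside $A$. A union bound over the set of those steps shows that this has probability at most $(e/\gamma)^{\gamma a}p^{(1/2-\gamma)a}$.

Since $(e/\gamma)^{2\gamma}<2^{1/5}\le p^{-1/5}$, the probability that some set of size $a$ fails is at most
\[
2\big((e/\gamma)^{2\gamma}p^{1/2-2\gamma}\big)^a\le2p^{a/4}\le\frac{4a\,2^{-a/4}}{M}.
\]
The sum of these bounds over $a>200$ is less than $1/M$.
\end{proof}

From now on we identify a cluster with the union of the arcs of its items, and write $|\cdot|$ also for length on $\TT$. Let $\varphi_i$ be the number of maximal arcs of $D_i$. Since $k\ge2$, no cluster is the whole circle, and $1\le\varphi_i\le d_i$. The following observation is from \cite{hlp08,cgvz13}.

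\begin{lemma}\label{l:arcs}
$\E\varphi_i\le\Phi_i$.
\end{lemma}
\begin{proof}
The closed depth-first walk traverses each edge of $T$ once in each direction. So the number of times it leaves $D_i$ is the number of edges of $T$ with exactly one end in $D_i$, which has expectation $\Phi_i$. The cyclic preorder is a subsequence of this walk, and it leaves $D_i$ exactly $\varphi_i$ times.
\end{proof}

If $m=1$, then $\rho=n^2$ and $\Phi_i\ge1$, so (\ref{e:local}) is trivial. Assume $m\ge2$, so that $m'=\lfloor m/2\rfloor\ge m/3$. In the next two lemmas we condition on $T$. The pairs of $S_1$ and $S_2$ are then independent and uniform on $\TT^2$, and almost surely all coordinates are distinct. Fix a cluster $D=D_i$ and drop the index from $d_i$, $h_i$ and $\varphi_i$. Call a pair \emph{inner} if both its coordinates lie in $D$, and put
\[
q=\frac{d^2}{n^2},\qquad\mu=m'q,\qquad\varepsilon=\frac{\varphi}{\mu}+\frac{h}{d^2}.
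\]
Thus $\mu$ is the expected number of inner pairs in each of $S_1$ and $S_2$. Note that
\begin{equation}\label{e:eps}
\frac1\mu\le\varepsilon\qquad\text{and}\qquad\varepsilon d\le\frac{3\rho\varphi+h}{d}.
\end{equation}

\begin{lemma}\label{l:first}
There is an event $\mathcal G$, determined by $S_1$, with $\Pr(\mathcal G^c)=\scO(\varepsilon)$ and the following property. On $\mathcal G$ there is a core $Q\subseteq D$. If $\ell$ is the final part containing $Q$ and $\eta=|\{x\in D:f(x)\ne\ell\}|/d$, then $\E[\eta^2\mathbf 1_{\mathcal G}]=\scO(\varepsilon)$. The implied constants are absolute.
\end{lemma}
\begin{proof}
\emph{An ideal graph.} Let $N$ be the number of inner pairs in $S_1$, whatever their labels, and let $W^*$ be the set of their $M=2N$ coordinates. Build $H^*$ on $W^*$ by joining each point to the next point of $W^*$ clockwise, and joining the two coordinates of each inner pair. Given $N\ge1$, the coordinates are independent and uniform on $D$. So $H^*$ is a cycle with a uniformly random perfect matching.

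\emph{Comparison with $H$.} Call a pair of $S_1$ \emph{corrupt} if it is inner and negative, or if it is positive and has exactly one coordinate in $D$. The number $X$ of corrupt pairs is binomial, with mean at most $2m'h/n^2=2\mu h/d^2$. Put $s=\varphi+5X$. Since $\E X^2\le(\E X+1/2)^2$ and $\varphi\ge1$,
\begin{equation}\label{e:s}
\E s\le(\E s^2)^{1/2}\le\varphi+5\E X+5/2\le10\mu\varepsilon.
\end{equation}

Let $W=W^*\cap Z$ be the set of coordinates of the positive inner pairs. Call a chord of $H^*$ \emph{intact} if its pair is positive. Call a ring edge of $H^*$ \emph{intact} if both its ends lie in $W$, and its clockwise arc lies in $D$ and has no point of $Z$ in its interior. Every intact edge is also an edge of $H[W]$.

At most $s$ edges of $H^*$ are not intact. Indeed, at most $\varphi$ ring edges have an arc that leaves $D$. A negative inner pair accounts for one chord and at most four ring edges. A positive pair with exactly one coordinate in $D$ accounts for one ring edge.

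Both graphs are $3$-regular. So at each point of $W$, the number of edges of $H$ other than intact ones equals the number of non-intact edges of $H^*$. It follows that
\begin{equation}\label{e:compare}
\partial W\le2s,\qquad\cut_H(A,W\setminus A)\ge\cut_{H^*}(A,W^*\setminus A)-s\quad\text{for all }A\subseteq W.
\end{equation}

\emph{The core.} Let $\mathcal G$ be the event that $N\ge\mu/2$, that $H^*$ has the expansion property of Lemma~\ref{l:exp}, and that $s<\theta^2\mu/288$. By Chebyshev's inequality, Lemma~\ref{l:exp}, Markov's inequality and (\ref{e:s}),
\[
\Pr(\mathcal G^c)\le\frac4\mu+\frac1\mu+\frac{2880\,\varepsilon}{\theta^2}=\scO(\varepsilon).
\]
On $\mathcal G$ we have $|W|\ge2N-2X\ge\mu/2$, and so $2s<\theta^2|W|/72$. By (\ref{e:compare}), Lemma~\ref{l:trim} applies with $t=2s$. It gives a core $Q\subseteq W$ with $|W\setminus Q|\le4s/\theta$.

\emph{The mislabeled length.} If a ring edge of $H^*$ is intact and its clockwise end lies in $Q$, then $f=\ell$ on the interior of its arc. There are at most $s+4s/\theta\le5s/\theta$ other ring edges. For each point of $W^*$, consider the fraction of $D$ covered by the arc of the ring edge that starts there, and call these fractions $\xi_1,\dots,\xi_M$. By the Cauchy--Schwarz inequality, on $\mathcal G$,
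\[
\eta^2\le\frac{5s}{\theta}\sum_{r=1}^M\xi_r^2.
\]
Glue the arcs of $D$, in order, into one circle. Given $N\ge1$, the $\xi_r$ are the normalized spacings of $M$ independent uniform points on this circle. Each has the Beta$(1,M-1)$ distribution, with fourth moment $24/(M(M+1)(M+2)(M+3))$. Hence
\[
\E\Big[\Big(\sum_r\xi_r^2\Big)^2\,\Big|\,N\Big]\le M\,\E\Big[\sum_r\xi_r^4\,\Big|\,N\Big]\le\frac{24}{M^2}.
\]
On $\mathcal G$ we have $M\ge\mu$. A second application of Cauchy--Schwarz, which needs no independence between $s$ and the spacings, gives
\[
\E[\eta^2\mathbf 1_{\mathcal G}]\le\frac5\theta\,(\E s^2)^{1/2}\,\frac{\sqrt{24}}{\mu}\le\frac{250\,\varepsilon}{\theta}.\qedhere
\]
\end{proof}

Lemma~\ref{l:first} controls only the square of $\eta$. The vote makes this sufficient.

\begin{lemma}\label{l:vote}
Fix $S_1$ and a value $\ell$, and let $\eta=|\{x\in D:f(x)\ne\ell\}|/d$. Then, over the draw of $S_2$,
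\[
\E\,|\{x\in D:g(x)\ne\ell\}|\le(7\varepsilon+3\eta^2)\,d.
\]
\end{lemma}
\begin{proof}
Condition on which pairs of $S_2$ are inner, and on the values of all the other pairs. Let $N$ now be the number of inner pairs in $S_2$. They are independent and uniform on $D\times D$. Let $Y$ be the number of positive pairs in $S_2$ with first coordinate in $D$ and second coordinate outside $D$. We claim that the conditional expectation of $|\{x\in D:g(x)\ne\ell\}|$ is at most
\begin{equation}\label{e:cond}
\frac{4d(\varphi+Y)}{N+1}+\frac{3h}{d}+3\eta^2d.
\end{equation}
If $N\le3$, the first term is at least $d$ and the claim is trivial. So let $N\ge4$.

The \emph{witnesses} of $x\in D$ are the three inner pairs whose first coordinates are met first going clockwise from $x$. Let $I(x)$ be the closed arc from $x$ to the third of these coordinates. An \emph{obstacle} is one of the following points:
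\begin{enumerate}
\item[(a)] the clockwise end of one of the $\varphi$ maximal arcs of $D$;
\item[(b)] the first coordinate of one of the $Y$ pairs above;
\item[(c)] the first coordinate of a negative inner pair.
\end{enumerate}
If $I(x)$ contains no obstacle, then $I(x)\subseteq D$ and the witnesses are exactly the three pairs used in Step 5. So $g(x)\ne\ell$ implies that $I(x)$ contains an obstacle, or that $f\ne\ell$ at the second coordinates of two witnesses. The witnesses are chosen by their first coordinates alone, so their second coordinates are independent and uniform on $D$. The second possibility therefore has probability at most $3\eta^2$, which gives the last term of (\ref{e:cond}).

Now consider an obstacle $z$. Go counterclockwise from $z$ until three first coordinates of inner pairs, other than $z$, have been met. Call the part of $D$ covered in this way the \emph{shadow} of $z$. Almost every $x\in D$ with $z\in I(x)$ lies in the shadow. For types (a) and (b), $z$ is fixed and the $N$ first coordinates are independent and uniform on $D$. So the shadow has expected length $3d/(N+1)$. For type (c), condition on the pair that gives $z$. The other $N-1$ first coordinates are still independent and uniform, so the expected length is $3d/N$. Each of the $N$ inner pairs is negative with probability at most $h/d^2$, so type (c) contributes at most $3h/d$ in total. This proves (\ref{e:cond}).

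It remains to average (\ref{e:cond}). A Binomial$(r,q)$ variable $B$ satisfies $\E[1/(B+1)]\le1/((r+1)q)$. Hence $\E[1/(N+1)]\le1/\mu$. A given pair of $S_2$ is counted in $Y$ with probability at most $h/n^2$, and conditionally on this $N$ is Binomial$(m'-1,q)$. Hence
\[
\E\Big[\frac{Y}{N+1}\Big]\le m'\cdot\frac{h}{n^2}\cdot\frac1{m'q}=\frac h{d^2}.
\]
The expectation of (\ref{e:cond}) is thus at most $4d\varphi/\mu+7h/d+3\eta^2d\le(7\varepsilon+3\eta^2)d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:learn}]
Let $\mathcal G_i$, $\ell_i$, $\eta_i$ and $\varepsilon_i$ be the objects of Lemma~\ref{l:first} for the cluster $D_i$. Cores inside different clusters are disjoint. So, by Lemma~\ref{l:split}, the labels $\ell_i$ of the clusters for which $\mathcal G_i$ holds are distinct. On $\mathcal G_i$, let $e_i$ be the number of items of $D_i$ whose label in Step 6 is not $\ell_i$. Off $\mathcal G_i$, let $e_i=d_i$. Then $\ER(\CC,\DD)\le\sum_ie_i$.

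On $\mathcal G_i$, the average of $e_i$ over the random points of Step 6 is $|\{x\in D_i:g(x)\ne\ell_i\}|$. Lemmas~\ref{l:first} and~\ref{l:vote}, together with (\ref{e:eps}), give
\[
\E[e_i\mid T]\le d_i\Big(\Pr(\mathcal G_i^c\mid T)+7\varepsilon_i+3\E[\eta_i^2\mathbf 1_{\mathcal G_i}\mid T]\Big)\le K\,\frac{h_i+\rho\varphi_i}{d_i}
\]
for an absolute constant $K\ge1$. By Lemma~\ref{l:arcs}, $\E\varphi_i\le\min\{\Phi_i,d_i\}$. Since also $e_i\le d_i$, we obtain (\ref{e:local}). For (\ref{e:global}), take the first entry of the minimum when $i<j$ and the second when $i\ge j$, and use $\sum_ih_i=\HA(\PP,\DD)$ and $\sum_i\Phi_i=2\Phi^R_G$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}
\begin{proof}
We use Assouad's hypercube method, with bits that exchange short blocks between clusters of consecutive sizes. Let $\Psi(x)=\min_j(x/d_j^++\sum_{i<j}d_i)$ and fix $x=\max\{\sigma,\rho b\}$. Since $\Psi(\sigma+\rho b)\le2\Psi(x)$, it suffices to force an expected error of $2^{-11}\Psi(x)$.

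\textbf{Allocating the budget.} Let $J$ be the least index with $d_J^+=\infty$. For $i=1,\dots,J-1$ in turn, choose $u_i\in[0,d_i]$ as large as possible subject to $\sum_{r\le i}u_rd_{r+1}\le x$. Let $u=\sum_iu_i$. If $u_i=d_i$ for all $i<J$, then $\Psi(x)\le u$. Otherwise, let $j$ be the first index with $u_j<d_j$. Then $x=\sum_{i\le j}u_id_{i+1}\le ud_{j+1}$ and $\sum_{i<j}d_i\le u$. In both cases $\Psi(x)\le2u$.

Among the indices with $u_i>0$, keep either the even or the odd ones, whichever have the larger sum of $u_i$. Call this set $I$. The pairs $\{i,i+1\}$, $i\in I$, are disjoint, so $|I|\le k/2$, and
\begin{equation}\label{e:alloc}
\sum_{i\in I}u_i\ge\Psi(x)/4,\qquad\sum_{i\in I}u_id_{i+1}\le x,\qquad d_{i+1}\le\rho/16\quad(i\in I).
\end{equation}

\textbf{A family of clusterings.} For $i\in I$, put $a_i=\lfloor d_i/2\rfloor\ge d_i/3$. Let $r_i$ and $L_i$ be positive integers with $r_iL_i\le a_i$, to be chosen below. Divide the path into $k+2\sum_{i\in I}r_i$ intervals as follows. For each $i\in I$ there are $r_i$ pairs of \emph{blocks}, each block having $L_i$ vertices. Every pair of blocks has a bit, which decides which block joins $D_i$ and which joins $D_{i+1}$. Each cluster also receives one fixed interval, which brings it to its prescribed size. This defines a clustering $\DD_\omega$ for each bit vector $\omega$. The family has three properties.
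\begin{enumerate}
\item[(P1)] Each $\DD_\omega$ has $\Phi^R_G\le k+2\sum_{i\in I}r_i$.
\item[(P2)] A bit belonging to $i$ affects only a fixed set of at most $8L_id_{i+1}$ ordered pairs. These are the pairs with one item in its two blocks and the other in $D_i\cup D_{i+1}$, a set that does not depend on $\omega$.
\item[(P3)] $\ER(\DD_\omega,\DD_{\omega'})$ is the sum of $2L_i$ over the bits where $\omega$ and $\omega'$ differ. Indeed, each cluster shares at least half of its items with its counterpart, so matching counterparts is optimal.
\end{enumerate}

\textbf{Case $x=\rho b$.} Take $\PP=\PP_{\DD_\omega}$ and
\[
L_i=\min\Big\{a_i,\Big\lfloor\frac{\rho}{16d_{i+1}}\Big\rfloor\Big\},\qquad
r_i=\min\Big\{\Big\lfloor\frac{a_i}{L_i}\Big\rfloor,\Big\lceil\frac{u_id_{i+1}}{4\rho}\Big\rceil\Big\}.
\]
By (\ref{e:alloc}), $\sum_ir_i\le k/2+b/4$, so (P1) gives $\Phi^R_G\le2k+b/2\le b$. If $r_i=\lfloor a_i/L_i\rfloor$, then $r_iL_i\ge a_i/2\ge u_i/6$. Otherwise $L_i<a_i$, so $L_i\ge\rho/(32d_{i+1})$, and $r_i\ge u_id_{i+1}/(4\rho)$. In both cases $r_iL_i\ge u_i/128$.

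Draw $\omega$ uniformly at random. Given the learner's output $\CC$, let $\hat\omega$ minimize $\ER(\CC,\DD_{\hat\omega})$, with ties broken by a fixed rule. By the triangle inequality, $\ER(\DD_{\hat\omega},\DD_\omega)\le2\ER(\CC,\DD_\omega)$. Fix a bit belonging to $i$. With probability at least $1-8L_id_{i+1}/\rho\ge1/2$, the sample avoids the set in (P2). Conditionally on this event, the bit is uniform and independent of the learner's input. So $\hat\omega$ gets each bit wrong with probability at least $1/4$. By (P3) and (\ref{e:alloc}),
\[
\E\ER(\CC,\DD_\omega)\ge\frac14\sum_{i\in I}r_iL_i\ge2^{-11}\Psi(x).
\]
Some fixed $\omega$ attains at least this average.

\textbf{Case $x=\sigma>\rho b$.} Take $r_i=1$ and $L_i=\lceil u_i/16\rceil\le a_i$. Then $\Phi^R_G\le2k\le b$. Let $\DD_0$ and $\DD_1$ correspond to the all-zero and all-one vectors, and let $\PP=\PP_{\DD_0}$. By (P2) and (\ref{e:alloc}),
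\[
\HA(\PP,\DD_1)\le\sum_{i\in I}8L_id_{i+1}\le\frac\sigma2+\frac{k\rho}4\le\sigma.
\]
So both $(\PP,\DD_0)$ and $(\PP,\DD_1)$ are admissible, and the learner's input has the same distribution under both. By (P3) and the triangle inequality, one of them has expected error at least $\sum_{i\in I}L_i\ge\Psi(x)/64$.
\end{proof}

\subsection{Proof of Corollary \ref{c:minimax}}
\begin{proof}
In terms of $\rho$, the claimed rate is $\min\{n,\rho k,\sqrt{\rho kb}\}$. When $h_i=0$, the $i$-th term of (\ref{e:local}) is at most each of $d_i$, $K\rho$ and $\sqrt{K\rho\Phi_i}$. Since $\sum_i\sqrt{\Phi_i}\le\sqrt{2kb}$, the upper bound follows.

For the lower bound, let $d=\lfloor\min\{n/k,\rho/16,\sqrt{\rho b/k}\}\rfloor$. The assumptions give $d\ge2$. Apply Theorem~\ref{t:lower} with $\sigma=0$, with $k-1$ clusters of size $d$, and with one cluster of size $n-(k-1)d\ge d$. For $j\le k-2$ we have $d_j^+=d$, so the $j$-th term is at least $\rho b/d\ge kd$. For $j\ge k-1$, the $j$-th term is at least $(k-2)d\ge kd/3$. Finally, $kd\ge\frac1{32}\min\{n,\rho k,\sqrt{\rho kb}\}$.
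\end{proof}

\end{document}
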